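# Filtered generalized sampling and a short proof of stable reconstruction in piecewise Jacobi bases from Fourier coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a function with known jump locations be given through its first $m$ Fourier coefficients. The main theorem of Adcock and Hansen (Math. Comp. 84, 2015) states that a piecewise polynomial approximation of degree $n$, with a near-best error bound in Jacobi-weighted norms, can be computed stably from these data once $m\ge cn^r$. The exponent $r\ge2$ depends on the weight and can be arbitrarily large. We give a short, elementary proof for all the weights in that theorem. Our reconstruction filters the data with a positive kernel, discards the grid points closest to the jumps, and solves a least squares problem.

The proof also lowers the exponent. Any exponent greater than $2$ suffices for every piecewise Jacobi weight, and $2$ itself suffices when all the Jacobi parameters are equal. Some change to the original reconstruction is necessary: we exhibit a Jacobi weight for which it violates the stated error bound.

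## 1 Introduction

Truncated Fourier series approximate discontinuous functions poorly. If the discontinuities are known and the function is analytic on each closed subinterval between them, piecewise polynomials converge exponentially fast. This motivates the following problem.

**Problem 1.1.** *From the first $m$ Fourier coefficients of $f$, compute stably a piecewise polynomial whose error is comparable to that of the expansion of $f$ in a prescribed system of piecewise orthogonal polynomials.*

The main theorem of Adcock and Hansen [3, Theorem 1.4] addresses this problem for piecewise Jacobi systems. (All references to [3] concern the version dated May 8, 2013.) Their argument works with Fourier partial sums, and most of its difficulty comes from the slow decay of the Dirichlet kernel. However, the same data determine the convolution of $f$ with any trigonometric polynomial of degree less than $m/2$. Choosing one that is positive and decays quickly reduces the theorem to two short estimates.

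### 1.1 Orthogonal polynomial systems

Fix breakpoints $-1=x_0<x_1<\dots<x_{l+1}=1$ and let $I_i=(x_i,x_{i+1})$. A *piecewise modified Jacobi weight* has the form

$$w(x)=g_i(x)(x_{i+1}-x)^{\alpha_i}(x-x_i)^{\beta_i},\qquad x\in I_i,\quad i=0,\dots,l,\tag{1.1}$$

where $\alpha_i,\beta_i>-1$ and $g_i$ is positive and continuous on $\overline{I_i}$. Let $p$ be the largest and $q$ the smallest of all the exponents $\alpha_i,\beta_i$.

Let $\tilde w$ be a weight of the same form, obtained by replacing each exponent that is at least $1$ with an arbitrary number in $(-1,1)$. If $p<1$, we may take $\tilde w=w$. We write $\|f\|_w^2=\int_{-1}^1|f|^2w$, and likewise for $\tilde w$. Since $1/\tilde w$ is integrable, every $f\in \mathrm L^2_{\tilde w}$ is integrable. Its *first $m$ Fourier coefficients* are

$$\hat f_j=\frac1{\sqrt2}\int_{-1}^1f(x)\mathrm e^{-\mathrm ij\pi x}\,\mathrm dx,\qquad |j|\le m/2 .$$

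For $n=(n_0,\dots,n_l)$, set $\bar n=\max\{1,n_0,\dots,n_l\}$. Let $\mathrm T_n$ consist of the functions that are polynomials of degree at most $n_i$ on each $I_i$, and let $\mathcal Q_n$ be the orthogonal projection of $\mathrm L^2_w$ onto $\mathrm T_n$.

### 1.2 Key results

**Theorem 1.2.** *Let $w$ and $\tilde w$ be as above. Suppose that $\rho>2$, or that $\rho=2$ and $p=q$. Then there are constants $c=c(w,\rho)$ and $c'=c'(w,\tilde w,\rho)$ with the following property. Whenever $m\ge c\bar n^\rho$, there is a linear map taking the first $m$ Fourier coefficients of any $f\in\mathrm L^2_{\tilde w}$ to an element $f_{n,m}\in\mathrm T_n$, such that:*

*(i) (Accuracy.)*
$$\|f-\mathcal Q_nf\|_w\le\|f-f_{n,m}\|_w\le c'\inf_{\phi\in\mathrm T_n}\|f-\phi\|_{\tilde w}\le c'\|f-\mathcal Q_nf\|_{\tilde w}.$$

*(ii) (Stability.) We have $\|f_{n,m}\|_w\le c'\|f\|_{\tilde w}$. The coefficients of $f_{n,m}$ in any $w$-orthonormal basis of $\mathrm T_n$ solve a Hermitian positive definite system, given in (4.1), whose condition number is at most $c'$.*

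*(iii) (Cost.) After $\mathcal O(\bar nm)$ operations of preprocessing, conjugate gradients compute $f_{n,m}$ to any fixed relative tolerance in $\mathcal O(\bar nm)$ operations. After $\mathcal O(m^2)$ operations of preprocessing, $f_{n,m}$ can be computed exactly in $\mathcal O(\bar nm)$ operations.*

Stability and cost have the same meaning here as in [3, §§2.2–2.3, 4.1], where the operation count also refers to conjugate gradients. With the weights and $\rho$ fixed, one can take $c'=c$ by enlarging the smaller constant.

Theorem 1.4 of [3] assumes $m\ge c\bar n^r$, where

$$r=\max\Big\{2,\;p+1,\;2+2\,\frac{p-q}{q+1}\Big\}.\tag{1.2}$$

Since $r\ge2$, with strict inequality when $p>q$, that theorem follows by taking $\rho=r$. Theorem 1.2 gives a smaller exponent whenever $r>2$. It also extends the $\mathcal O(\bar nm)$ preprocessing bound from ultraspherical weights to all weights (1.1).

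### 1.3 Relation to previous work

Quadratic sampling in the Legendre case $w=1$ is due to Hrycak and Gröchenig [10] and to Adcock and Hansen [2]. A corresponding barrier for stable methods was proved in [4]. Finotti and Santacesaria [8] have recently obtained near-linear sampling rates, but from randomly chosen frequencies rather than the first $m$.

The weighted analysis in [3] uses the Helson–Szegő and Hunt–Muckenhoupt–Wheeden theory of Fourier series in weighted spaces [11]. It also uses Markov's inequality, asymptotics of orthogonal polynomials, and pointwise estimates of Fourier tails obtained from Bernoulli polynomials and Abel summation. Our proof of (i) and (ii) needs only calculus and the Jacobi differential equation.

The closest argument to ours is that of Adcock, Gataric and Hansen [1], which treats $w=1$. They compare piecewise polynomials with step functions, and so reduce the sampling rate to inequalities of Markov and Nikolskii type. We make a similar reduction. With a weight, Parseval's identity is no longer available to bound the data. We replace it by a Schur test for a positive kernel, applied outside a thin layer around the breakpoints.

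The individual tools are classical. The least squares argument is the usual one in generalized sampling [1, 2, 3]. For Jackson kernels and their use with moduli of continuity, see [6, Chapter 7]. Omitting an endpoint layer is the idea behind the main-part moduli of Ditzian and Totik [7], and filtering away from jumps is standard in spectral methods [9, 14]. Weighted inequalities such as those of Lemma 3.2 are well known [5, 12], and we include a short proof.

## 2 A filtered generalized sampling method

### 2.1 Preliminaries

All functions are extended with period $2$. Integrals without limits are over one period, and $K*g(x)=\int K(x-y)g(y)\,\mathrm dy$. Constants implied by $\lesssim$ and $\asymp$ depend only on $w$ and $\rho$, and also on $\tilde w$ in estimates that involve it.

Let $d(x)\le1$ be the distance from $x$ to the nearest breakpoint. Set $\gamma(x)=\beta_i$ on the left half of $I_i$ and $\gamma(x)=\alpha_i$ on the right half. Let $\tilde p$ be the largest exponent of $\tilde w$, so that $-1<\tilde p<1$ and $\tilde p\le p$. Then

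$$w\asymp d^{\gamma}\le d^{\,q},\qquad w\lesssim\tilde w,\qquad 1/\tilde w\lesssim d^{-\tilde p}.\tag{2.1}$$

A shift by at most $d(x)/2$ keeps $x$ in its subinterval and multiplies its distance to either endpoint by a factor in $[\frac12,\frac32]$. Hence

$$w(x+t)\asymp w(x),\qquad |t|\le d(x)/2.\tag{2.2}$$

By the hypothesis on $\rho$, we can fix an odd integer $a>q+3$ with $a(\rho-2)\ge2(p-q)$. Set $\delta=m^{-2/\rho}$. Then $m\delta\ge1$ and $(m\delta)^{-a}=\delta^{a(\rho-2)/2}\le\delta^{p-q}$. By monotonicity,

$$(ms)^{-a}\le s^{p-q},\qquad s\ge\delta.\tag{2.3}$$

Our filter is the Jackson kernel

$$K(t)=\lambda\left(\frac{\sin(N\pi t/2)}{\sin(\pi t/2)}\right)^{a+1},\qquad N=\Big\lceil\frac m{a+1}\Big\rceil,$$

with $\lambda$ chosen so that $\int K=1$. It is a nonnegative trigonometric polynomial of degree $(a+1)(N-1)/2<m/2$. For $|t|\le1$, the quotient in brackets has modulus at most $\min\{N,1/|t|\}$. For $|t|\le1/N$, it is at least $2N/\pi$. Therefore $\lambda\lesssim N^{-a}$ and

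$$K(t)\lesssim\kappa(t):=m(1+m|t|)^{-a-1},\qquad |t|\le1.\tag{2.4}$$

By scaling, $\int_{-1}^1|t|^b\kappa(t)\,\mathrm dt\lesssim m^{-b}$ for each fixed $0\le b<a$.

### 2.2 The reconstruction

Divide $[-1,1)$ into $m$ cells of length $2/m$. Let $Y$ be the set of cell midpoints $y$ with $d(y)\ge2\delta$. Define

$$|g|_m^2=\frac2m\sum_{y\in Y}w(y)\,|K*g(y)|^2,\qquad f_{n,m}=\operatorname*{argmin}_{\phi\in\mathrm T_n}|f-\phi|_m .\tag{2.5}$$

This least squares problem involves $f$ only through its first $m$ Fourier coefficients.

For the analysis we turn the grid values into a step function. Let $\Omega$ be the union of the cells with midpoints in $Y$. Let $\mathcal Sg$ equal $K*g(y)$ on the cell with midpoint $y\in Y$, and zero outside $\Omega$. Each point is within $1/m\le\delta$ of the midpoint of its cell. Together with (2.2), this gives

$$d\ge\delta\ \text{ on }\Omega,\qquad d<3\delta\ \text{ off }\Omega,\qquad |g|_m\asymp\|\mathcal Sg\|_w.\tag{2.6}$$

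For $x\in\Omega$, in the cell with midpoint $y$, put $K_x(t)=K(y-x-t)$. A shift by at most $1/m$ changes the bound (2.4) by at most a constant factor, so

$$\mathcal Sg(x)=\int_{-1}^1K_x(t)g(x+t)\,\mathrm dt,\qquad 0\le K_x\lesssim\kappa,\qquad\int K_x=1.\tag{2.7}$$

## 3 Recovery from Fourier coefficients

Accuracy and stability follow from two properties of $\mathcal S$: it is bounded, and it is close to the identity on $\mathrm T_n$.

**Theorem 3.1.** *(a) For all $m\ge1$ and $g\in\mathrm L^2_{\tilde w}$, we have $\|\mathcal Sg\|_w\lesssim\|g\|_{\tilde w}$.*

*(b) If $\eta:=\bar n^2\delta\le1$, then $\|\phi-\mathcal S\phi\|_w^2\lesssim(\eta^2+\eta^{q+1})\|\phi\|_w^2$ for all $\phi\in\mathrm T_n$.*

The proof requires one lemma, in which derivatives are taken piecewise.

### 3.1 Polynomial inequalities

**Lemma 3.2.** *For $\phi\in\mathrm T_n$ and any $x$ that is not a breakpoint,*

$$\|\phi'\|_w\lesssim\bar n^2\|\phi\|_w,\tag{3.1}$$

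$$|\phi(x)|^2\lesssim\bar n^{2\gamma(x)+2}\big(1+\bar n^2d(x)\big)\|\phi\|_w^2.\tag{3.2}$$

*Proof.* Each $g_i$ is bounded above and below by positive constants. After an affine change of variable, it therefore suffices to treat a polynomial $\phi$ of degree at most $\bar n$ on $(0,1)$, with weight $\omega(x)=x^\beta(1-x)^\alpha$. By symmetry, we need only estimate $\phi'$ and $\phi$ on $(0,\frac12]$.

The Jacobi polynomial of degree $j$ is an eigenfunction of

$$\mathcal L\phi=-\omega^{-1}\big(x(1-x)\,\omega\,\phi'\big)'$$

with eigenvalue $j(j+\alpha+\beta+1)$ [13, §4.2]. By orthogonality, $\psi=\mathcal L\phi$ satisfies $\|\psi\|_\omega\lesssim\bar n^2\|\phi\|_\omega$. Integration gives $x(1-x)\omega(x)\phi'(x)=-\int_0^x\psi\omega$, and so

$$|\phi'(x)|\lesssim\int_0^1s^\beta|\psi(sx)|\,\mathrm ds,\qquad 0<x\le\tfrac12 .$$

The norm of $x\mapsto\psi(sx)$ in $\mathrm L^2_\omega(0,\frac12)$ is $\lesssim s^{-(\beta+1)/2}\|\psi\|_\omega$. Since $\int_0^1s^{(\beta-1)/2}\,\mathrm ds<\infty$, Minkowski's inequality proves (3.1). (This step is the usual proof of Hardy's inequality.)

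Iterating, we have $\|\phi^{(j)}\|_\omega\le(M\bar n^2)^j\|\phi\|_\omega$ for a constant $M$. Let $0<x\le\frac12$, $h=1/(4\bar n^2)$ and $J=(x,x+h)$. For every $y\in J$, Taylor's formula gives $|\phi(x)|\le\sum_jh^j|\phi^{(j)}(y)|/j!$. Taking the $\mathrm L^2_\omega(J)$ norm in $y$ yields

$$|\phi(x)|\Big(\int_J\omega\Big)^{1/2}\le\mathrm e^{M/4}\|\phi\|_\omega.$$

Since $J\subset(0,\frac34)$ and $\beta+1>0$,

$$\int_J\omega\gtrsim\frac1{x+h}\int_x^{x+h}y^{\beta+1}\,\mathrm dy\gtrsim\frac{h^{\beta+1}}{1+x/h}.$$

This proves (3.2). $\square$

### 3.2 Estimates for the filtered data

*Proof of Theorem 3.1.* (a) We claim that

$$\int_{-1}^1\frac{\kappa(t)}{\tilde w(x+t)}\,\mathrm dt\lesssim\frac1{w(x)},\qquad x\in\Omega.\tag{3.3}$$

Let $s=d(x)$, so that $\delta\le s\le1$. The range $|t|\le s/2$ contributes $\lesssim1/w(x)$, by (2.1) and (2.2). If $|t|>s/2$, then $s+d(x+t)\le5|t|$, and hence $\kappa(t)\lesssim m^{-a}(s+d(x+t))^{-a-1}$. Substitute $u=d(x+t)$ on each of the $2l+2$ half-intervals. By (2.1) and (2.3), this range contributes at most a constant times

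$$m^{-a}\int_0^\infty\frac{u^{-\tilde p}\,\mathrm du}{(s+u)^{a+1}}\asymp(ms)^{-a}s^{-\tilde p}\le s^{p-q-\tilde p}\le s^{-q}\lesssim\frac1{w(x)}.$$

This proves (3.3). The Cauchy–Schwarz inequality in (2.7) now gives

$$|\mathcal Sg(x)|^2w(x)\lesssim\int_{-1}^1\kappa(t)\,|g(x+t)|^2\,\tilde w(x+t)\,\mathrm dt,\qquad x\in\Omega,$$

and (a) follows by integrating in $x$.

(b) Let $\|\phi\|_w=1$. Outside $\Omega$ we have $\mathcal S\phi=0$ and $d<3\delta$. By (3.2), the part of this set in a half-interval with exponent $\gamma$ contributes $\lesssim\bar n^{2\gamma+2}\delta^{\gamma+1}\le\eta^{q+1}$ to $\|\phi-\mathcal S\phi\|_w^2$.

On $\Omega$, (2.7) and Jensen's inequality give

$$\int_\Omega|\mathcal S\phi-\phi|^2w\lesssim\int_{-1}^1\kappa(t)D(t)\,\mathrm dt,\qquad D(t):=\int_\Omega|\phi(x+t)-\phi(x)|^2w(x)\,\mathrm dx.$$

If $d(x)\ge2|t|$, no breakpoint lies between $x$ and $x+t$, and (2.2) gives

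$$|\phi(x+t)-\phi(x)|^2w(x)\lesssim t^2\int_0^1|\phi'(x+\theta t)|^2w(x+\theta t)\,\mathrm d\theta.$$

By (3.1), these points contribute $\lesssim\bar n^4t^2$ to $D(t)$.

If $d(x)<2|t|$, then $d(x+t)<3|t|$, and we bound both $\phi(x)$ and $\phi(x+t)$ by (3.2). The integral of $w$ over such points is $\lesssim|t|^{q+1}$, and none of them lies in $\Omega$ unless $|t|>\delta/2$. Thus

$$D(t)\lesssim\bar n^4t^2+\bar n^{2p+2}\big(1+\bar n^2|t|\big)|t|^{q+1}\,\mathbf 1_{\{|t|>\delta/2\}}.\tag{3.4}$$

Integrate against $\kappa$, using $a>\max\{2,q+2\}$ and, for the second term, $\kappa(t)\le m^{-a}|t|^{-a-1}$. By $m\delta\ge1$ and (2.3),

$$\int_{-1}^1\kappa D\lesssim\bar n^4m^{-2}+\bar n^{2p+2}(1+\eta)\,\delta^{q+1}(m\delta)^{-a}\lesssim\eta^2+\eta^{p+1}.$$

Since $\eta^{p+1}\le\eta^{q+1}$, this proves (b). $\square$

### 3.3 Accuracy and stability

*Proof of Theorem 1.2(i) and (ii).* If $m\ge c\bar n^\rho$, then $\eta\le c^{-2/\rho}$. By Theorem 3.1(b), we can fix $c\ge1$ so that $\|\phi-\mathcal S\phi\|_w\le\frac12\|\phi\|_w$ on $\mathrm T_n$. With (2.6) and Theorem 3.1(a), this gives

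$$|\phi|_m\asymp\|\phi\|_w\quad(\phi\in\mathrm T_n),\qquad\quad|g|_m\lesssim\|g\|_{\tilde w}\quad(g\in\mathrm L^2_{\tilde w}).\tag{3.5}$$

In particular, $|\cdot|_m$ is a norm on $\mathrm T_n$. So (2.5) has a unique solution, namely the orthogonal projection of $f$ onto $\mathrm T_n$ in the semi-inner product associated with $|\cdot|_m$. The map $f\mapsto f_{n,m}$ is therefore linear, fixes $\mathrm T_n$, and satisfies

$$\|f_{n,m}\|_w\asymp|f_{n,m}|_m\le|f|_m\lesssim\|f\|_{\tilde w}.$$

Applying this to $f-\phi$, for any $\phi\in\mathrm T_n$, we obtain

$$\|f-f_{n,m}\|_w\le\|f-\phi\|_w+\|f_{n,m}-\phi\|_w\lesssim\|f-\phi\|_{\tilde w}.$$

This is the middle inequality in (i), and the other two follow from the definition of $\mathcal Q_n$.

Finally, the normal equations of (2.5) have as their matrix the Gram matrix of the chosen basis with respect to $|\cdot|_m$. For a $w$-orthonormal basis, (3.5) places its eigenvalues between two positive constants. This proves (ii). $\square$

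## 4 Numerical implementation

We count operations in exact arithmetic. Evaluations of $w$ and of standard special functions have unit cost.

*Proof of Theorem 1.2(iii).* Surplus coefficients can be ignored, so we may define $f_{n,m}$ by (2.5) with $m=\lceil c\bar n^\rho\rceil$. Then $\log m\lesssim\bar n$ and $\bar n^2\le m$.

Use the basis of $\mathrm T_n$ formed by the orthonormal Jacobi polynomials on each $I_i$. This basis is $w$-orthonormal if every $g_i=1$. In general, the Euclidean norm of the coefficient vector of $\phi$ is $\asymp\|\phi\|_w$. Let the columns of $U$ hold the Fourier coefficients of the basis functions. Let $G$ map the Fourier coefficients of $g$ to the vector $\big(\sqrt{2w(y)/m}\;K*g(y)\big)_{y\in Y}$. The coefficient vector $v$ of $f_{n,m}$ solves

$$Av=U^*G^*G\hat f,\qquad A=U^*G^*GU.\tag{4.1}$$

The matrix $G$ consists of rows of a discrete Fourier transform, with diagonal scalings on both sides. The Fourier coefficients of $K$, which enter one scaling, are found by a single FFT of its values. Thus $G$ can be set up, and $G$ and $G^*$ applied, in $\mathcal O(m\log m)$ operations. A product with $A$ therefore costs $\mathcal O(\bar nm)$. By (3.5), $A$ has bounded condition number, so conjugate gradients reach relative tolerance $\tau$ in $\mathcal O(\log(2/\tau))$ iterations.

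It remains to form $U$. We use a recurrence, as was done for ultraspherical weights in [2]. After an affine change of variable, the entries of $U$ are explicit multiples of

$$u_j(z)=\int_{-1}^1P_j(x)\mathrm e^{-\mathrm izx}\,\mathrm dx,\qquad 0\le j\le\bar n,$$

at $\mathcal O(m)$ values of $z$. Here $P_j$ is the Jacobi polynomial for $\omega=(1-x)^\alpha(1+x)^\beta$. The derivatives $P_j'$ are orthogonal for the weight $(1-x^2)\omega$ [13, §4.21]. In that weight, $P_j$ is orthogonal to all polynomials of degree at most $j-3$. Hence, with $P_{-1}=0$,

$$P_j=a_jP'_{j+1}+b_jP'_j+c_jP'_{j-1},\qquad a_j\ne0,$$

where $a_j,b_j,c_j$ are found explicitly by comparing the three leading coefficients. Integration by parts gives

$$u_j=\mathrm iz\,(a_ju_{j+1}+b_ju_j+c_ju_{j-1})+\Big[(a_jP_{j+1}+b_jP_j+c_jP_{j-1})\mathrm e^{-\mathrm izx}\Big]_{-1}^{1}.$$

The values $u_0$ and $P_j(\pm1)$ are explicit. This identity gives $u_{j+1}$ in $\mathcal O(1)$ operations if $z\ne0$, and gives $u_j$ directly if $z=0$. So $U$ costs $\mathcal O(\bar nm)$ operations.

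For an exact solution, precompute $A^{-1}(GU)^*$ in $\mathcal O(\bar n^2m)=\mathcal O(m^2)$ operations. Applying this matrix to $G\hat f$ costs $\mathcal O(\bar nm)$. $\square$

This completes the proof of Theorem 1.2. As in [3, §4.1], the recurrence for $U$ may need care in floating-point arithmetic. The stability statement (ii) concerns the reconstruction map and the system (4.1).

## 5 The unfiltered reconstruction

This section is not needed for Theorem 1.2. It compares (2.5) with the reconstruction used in [3], which minimizes $\|\mathcal P_m(f-\phi)\|_w$ over $\phi\in\mathrm T_n$. Here $\mathcal P_m$ is the Fourier partial sum over $|j|\le m/2$. We denote this minimizer by $f^\circ_{n,m}$.

By [11], the $\mathcal P_m$ are uniformly bounded on $\mathrm L^2_w$ if and only if the product of the averages of $w$ and $1/w$ is bounded over all arcs of the circle. This holds, for example, when $-1<p=q<1$. Whenever it holds, our estimates also apply to $f^\circ_{n,m}$.

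**Proposition 5.1.** *Suppose that the $\mathcal P_m$ are uniformly bounded on $\mathrm L^2_w$, and let $r$ be given by (1.2). There is a constant $c$ such that, for $m\ge c\bar n^r$, the reconstruction $f^\circ_{n,m}$ and its normal equations satisfy the bounds of Theorem 1.2(i) and (ii) with $\tilde w=w$.*

*Proof.* The proof of (3.4) remains valid with $\Omega$ replaced by $[-1,1)$ if the indicator is omitted. Since $\mathcal P_m$ fixes $K*\phi$, we obtain, for $\phi\in\mathrm T_n$ and $m\ge\bar n^2$,

$$\|\phi-\mathcal P_m\phi\|_w^2\lesssim\|\phi-K*\phi\|_w^2\lesssim\big(\bar n^4m^{-2}+\bar n^{2p+2}m^{-q-1}\big)\|\phi\|_w^2.$$

As $r\ge2(p+1)/(q+1)\ge2$, the bracket is small when $c$ is large. Now repeat §3.3 with $\|\mathcal P_m\,\cdot\|_w$ in place of $|\cdot|_m$. $\square$

Lemma 3.4 of [3] asserts the condition on averages whenever all exponents lie in $(-1,1)$. However, if different exponents $\gamma,\gamma'$ meet at a breakpoint, the product of the averages over an arc of length $h$ centred there has order $h^{-|\gamma-\gamma'|}$. This includes the breakpoint $\pm1$. The error bound for $f^\circ_{n,m}$ can then fail.

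**Proposition 5.2.** *Let $l=0$ and $w=\tilde w=(1-x)^{1/2}(1+x)^{-1/2}$, and fix $n$. There is no constant $c'$ such that $\|f-f^\circ_{n,m}\|_w\le c'\|f-\mathcal Q_nf\|_w$ for all $f\in\mathrm L^2_w$ and all sufficiently large $m$.*

*Proof.* Such a bound would imply $\|f^\circ_{n,m}\|_w\le(1+c')\|f\|_w$. Take $f=(\mathcal P_mw)/w$. The normal equation for the test function $1$ reads

$$\int w\,\mathcal P_mf^\circ_{n,m}=\int w\,\mathcal P_mf=\int f\,\mathcal P_mw=\|f\|_w^2.$$

The Fourier partial sums of a fixed polynomial are uniformly bounded, so the left side is at most $C_n\|f^\circ_{n,m}\|_w$. Hence $\|f\|_w$ would be bounded in $m$.

On the other hand, writing $w=(1-x)(1-x^2)^{-1/2}$ and $k=\lfloor m/2\rfloor$, we have

$$\mathcal P_mw(x)=\frac\pi2\sum_{|j|\le k}\big(J_0(\pi j)+\mathrm iJ_1(\pi j)\big)\mathrm e^{\mathrm ij\pi x}.$$

The Bessel function $J_0$ is even, $J_1$ is odd, and $J_\nu(z)=\sqrt{2/(\pi z)}\cos(z-\frac{\nu\pi}2-\frac\pi4)+\mathcal O(z^{-3/2})$ as $z\to\infty$ [13, §1.71]. Therefore $\mathcal P_mw(1)=2\sqrt k+\mathcal O(1)$ and $\|(\mathcal P_mw)'\|_\infty\lesssim k^{3/2}$. For a small fixed $b>0$ and large $k$, it follows that $\mathcal P_mw\ge\sqrt k$ on $(1-b/k,1)$. Thus

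$$\|f\|_w^2\gtrsim k\int_{1-b/k}^1(1-x)^{-1/2}\,\mathrm dx\asymp\sqrt k\to\infty,$$

which is a contradiction. $\square$

Theorem 1.4 of [3] asserts that a suitable reconstruction exists, and Theorem 1.2 proves this for every weight in its statement. Proposition 5.2 shows that $f^\circ_{n,m}$ cannot serve for all of them.

## 6 Conclusions and challenges

Stable recovery in piecewise Jacobi bases follows from a Schur test and an estimate for translates of piecewise polynomials. The decay of the filter removes the term $p+1$ from (1.2). Discarding a thin layer around the breakpoints limits the interaction between different exponents, and brings the sampling exponent arbitrarily close to $2$.

Two questions remain. We have not determined which weights with $p>q$ admit exactly quadratic sampling. We have also made no attempt to optimize constants, and a numerical comparison of (2.5) with the unfiltered method would be useful.
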